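# NEARLY MATCHING BOUNDS FOR THE ELEMENTARY SHORTEST PATH PROBLEM WITH NARROW RESOURCE WINDOWS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the elementary shortest path problem with n nodes, L resources and costs of either sign. Each window contains at most W integers. Each node is assumed to have a narrow resource, whose window is at most Θ times as wide as the smallest consumption on an entering arc. For Θ ≤ 1 no feasible path repeats a node, and one label per state is enough. For fixed L and fixed Θ > 1, put

$$\gamma=\frac{1}{\log_2\frac{\Theta}{\Theta-1}},\qquad \Gamma=\frac{2}{\log_2\frac{\Theta+1}{\Theta-1}}.$$

These numbers differ by less than 0.35. We prove that the worst-case number of labels which dominance must retain at one state lies between $\Omega(W^{L\gamma})$ and $O(W^{L\Gamma})$. If L ≥ 2 and the narrow resource may vary from node to node, the randomized Strong Exponential Time Hypothesis excludes every algorithm with time $O((n+W)^{L+(L-1)\gamma-\varepsilon})$. We give a randomized pulling algorithm with time $\tilde O(n^3W^{L+L\Gamma+\varepsilon})$.

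## RÉSUMÉ

Nous étudions le plus court chemin élémentaire avec L ressources et des coûts de signe quelconque. Les fenêtres sont de largeur au plus W, et chaque nœud possède une ressource, pouvant dépendre du nœud, dont la fenêtre ne dépasse pas Θ fois la plus petite consommation entrante. Pour L et Θ > 1 fixés, le nombre d'étiquettes que la dominance doit conserver en un état est, au pire, entre $\Omega(W^{L\gamma})$ et $O(W^{L\Gamma})$. Pour L ≥ 2, l'hypothèse SETH probabiliste exclut le temps $O((n+W)^{L+(L-1)\gamma-\varepsilon})$. Un algorithme probabiliste atteint $\tilde O(n^3W^{L+L\Gamma+\varepsilon})$.

---

Desrochers [DESR 86] states the shortest path problem with resource constraints for elementary paths. His recurrences do not record the nodes visited, so they solve this problem when no feasible path can repeat a node. To bound the number of pullings at a node, he divides the width of its window by the smallest consumption on an entering arc. The same ratio bounds the number of visits to the node. It is natural to ask whether his running time can be retained for elementary paths when the ratio is a small constant. We show that, under a standard hypothesis and with enough resources, it cannot be retained for any constant above 1, if each node may use its own resource to meet the bound.

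## 1. THE PROBLEM

Let G = (N,A) be a network with n nodes, a source p which no arc enters, and a sink q. Arc (i,j) has a real cost $c_{ij}$ and consumes an integer amount $d^\ell_{ij}\ge 0$ of resource ℓ = 1,…,L. Node j has integer windows $[a^\ell_j,b^\ell_j]$. A path leaves p with all resources at 0, and arc (i,j) gives

$$T^\ell_j=\max\{a^\ell_j,\;T^\ell_i+d^\ell_{ij}\}.$$

The path is *feasible* if $T^\ell_j\le b^\ell_j$ throughout. Its *waste* is the sum of $T^\ell_j-T^\ell_i-d^\ell_{ij}$ over its arcs and all resources. Its *state* is its last node together with its last resource vector. We seek a feasible elementary path of minimum cost from p to q. All our results also hold, with the same proofs, when waste is forbidden.

The *width* of a window is $w_j^\ell=b^\ell_j-a^\ell_j+1$, and W is the largest width. A node thus has at most $W^L$ states.

**Definition 1.** A network is *Θ-narrow* if every node j ≠ p has a resource ℓ(j), its *narrow resource*, such that

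$$w_j^{\ell(j)}\le\Theta\,d_{ij}^{\ell(j)}\quad\text{for all }(i,j)\in A. \tag{1}$$

The ratio in (1) is that of [DESR 86, Section 9]. Desrochers uses it to select one resource for the whole network, whereas we let the resource depend on the node.

If Θ ≤ 1, a second visit to j would fall outside its window. The table version of his algorithm then solves the problem in time $O(Ln^2W^L)$.

From now on Θ > 1 is a fixed rational number, and γ and Γ are as in the summary. Hidden constants may depend on Θ, L and ε, and Õ also hides powers of log n.

| Θ | 1.1 | 2 | 3 | 10 |
|---|---|---|---|---|
| γ | 0.289 | 1 | 1.710 | 6.579 |
| Γ | 0.455 | 1.262 | 2 | 6.908 |

Let $\Lambda(x,y)=\int_0^1x^sy^{1-s}\,ds$ be the logarithmic mean. Then γ = Λ(Θ,Θ−1) ln 2 and Γ = Λ(Θ+1,Θ−1) ln 2. Since Λ(y,y) = y and 0 < ∂Λ/∂x < 1/2 for x > y,

$$(\Theta-1)\ln2<\gamma<\Gamma<\Theta\ln2,\qquad \Gamma-\gamma<\tfrac12\ln2<0.35. \tag{2}$$

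We write XY for a path from p to q made of an initial path X and the sequence Y of the remaining nodes. We call Y a *completion* of X.

**Definition 2.** A set 𝒦 of feasible elementary paths leaving p is *sufficient* if, for every feasible elementary XY, some X′ ∈ 𝒦 ends at the same node as X and makes X′Y feasible and elementary, with c(X′Y) ≤ c(XY).

Consider any dominance rule which discards a label only when each of its completions is served at least as well by a retained label. The labels it retains form a sufficient set. This includes rules in which several labels jointly dominate another.

## 2. LITERATURE REVIEW

**Elementary paths**

Dror [DROR 94] proved that the elementary problem is strongly NP-hard. Exact labelling algorithms attach a set of nodes to each label [FEIL 04]. Cycle elimination [IRNI 06] uses joint dominance to solve a relaxation. Abboud et al. [ABBO 22] give tight conditional bounds for pseudo-polynomial algorithms for bicriteria paths. Elementarity costs nothing in their setting, whereas our lower bounds concern the additional cost that it creates.

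**Narrow windows**

In scheduling, the ratio of window length to processing time is called looseness. For a problem with optional jobs, Arkin et al. [ARKI 03] obtain time $O(Kn^{4R\lg\Delta})$, where R is the looseness, K the horizon and Δ the ratio of the extreme processing times. When all jobs must be scheduled on m machines, van Bevern et al. [BEVE 17] obtain time $W^{O(Rm)}n+O(n\log n)$. They show that only logarithmically many windows can overlap in a feasible instance.

In our problem arbitrarily many windows may overlap. Their geometric growth argument still applies along a single path, and it is the starting point of Lemma 3. Used only to count nodes, it would give about twice the exponent Γ for large Θ. We know of no earlier lower bound on the exponent of our problem as a function of Θ.

**Representative sets**

Sufficient sets are representative families in the sense of [FOMI 16]. The disjoint events argument in Theorem 3 is Tuza's [TUZA 87]. The set pairs behind Section 3 are a weighted form of the lattice path systems in [KIRA 12]. The idea of updating a product of separating families one factor at a time is taken from Nederlof [NEDE 25].

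## 3. THE PRINCIPLES OF THE CONSTRUCTION

We use a resource as a stack. A path writes a word by visiting or avoiding nodes of decreasing consumption, and later reads the word in the opposite order. Elementarity prevents one kind of reading error, and the costs penalize the other.

Fix a word length m. Put $S_0=0$ and, for k = 1,…,m,

$$h_k=\left\lceil\frac{S_{k-1}+5}{\Theta-1}\right\rceil,\qquad S_k=S_{k-1}+h_k+6. \tag{3}$$

Write $S=S_m$. With $r=\Theta/(\Theta-1)=2^{1/\gamma}$, we have $rS_{k-1}\le S_k\le rS_{k-1}+O(1)$. Hence

$$m=\gamma\log_2S+O(1). \tag{4}$$

**Definition 3.** A *store* on resource ℓ consists of 2m *steps* using ℓ, in the order

write m, …, write 1, read 1, …, read m.

A *program* is an interleaving of stores such that, of two stores on the same resource, one ends before the other begins.

Given a program with E stores, put H = (E+1)S+1. We build a network in which unspecified windows are [0,H] and unspecified consumptions are 0.

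**Opening and closing layers**

The source is followed by L opening layers. Layer ℓ has a node for each o ∈ {1,…,S}. This node has window [o,o] on ℓ, and its entering arcs consume o units of ℓ. The choice $o_\ell$ made in this layer is the *offset* of ℓ.

The sink is preceded by L closing layers. Layer ℓ has a node for each u ∈ {1,…,H}. This node has window [H,H] on ℓ, and its entering arcs consume u units of ℓ.

All arcs are present from p to the first opening layer, between consecutive opening layers, between consecutive closing layers, and from the last closing layer to q. The arcs entering q consume one unit of every resource, and all windows of q are [H+1,H+1].

**The steps**

Here windows and consumptions refer to the resource of the step. For t ∈ {0,…,H}, a *bit* z ∈ {0,1} and a *flag* f ∈ {0,1}, each step has an entry node In(t,z,f) and an exit node Out(t,z,f). Both have window [t,t].

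For z = 0 in a write step, and for z = 1 in a read step, there is an arc In(t,z,f) → Out(t+2,z,f) of consumption 2.

The steps write k and read k of a store share *memory nodes* $\mu_k(u)$, 2 ≤ u ≤ H, with windows

$$[\,u-2,\;u+S_{k-1}+h_k+2\,].$$

They are joined to the two steps as follows:

$$\text{write }k:\quad \mathrm{In}(u-h_k-2,1,f)\to\mu_k(u)\to\mathrm{Out}(u,1,f), \tag{5}$$

$$\text{read }k:\quad \mathrm{In}(u+S_{k-1}+1,0,f)\to\mu_k(u)\to\mathrm{Out}(u+S_{k-1}+h_k+3,0,f). \tag{6}$$

In both lines the first arc consumes $h_k+f$ and the second consumes 2−f. An arc is omitted if one of its ends does not exist.

**The links**

A *link* is an arc of one of three kinds:

1. from the last opening layer to an entry node of the first step;
2. from an exit node of a step to an entry node of the next step;
3. from an exit node of the last step to the first closing layer.

A link into an entry node consumes one unit of the resource of that node's step. Each application will specify which links are present.

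The network is Θ-narrow. Indeed, a memory node has width $S_{k-1}+h_k+5\le\Theta h_k$ by (3). Every other node except p has width 1 on a resource which all its entering arcs consume. Moreover W = H+1 and n = O(EmH).

**The costs**

Put $M=n2^m$. Each arc costs −M times its total consumption, and ML(H+1) is added on the arcs entering q. We also add a *bit cost* on each link into In(t,z,f). It is $-z2^{m-k}$ in a step write k and $+z2^{m-k}$ in a step read k.

Every resource equals H+1 at q. A feasible path from p to q therefore has cost

$$M\cdot(\text{waste})+(\text{sum of bit costs}). \tag{7}$$

**Regular paths**

Choose an offset for each resource, a word $(z_1,\dots,z_m)$ for each store and a flag for each step. Traverse all the steps without waste, using bit $z_k$ in both write k and read k. We call the result a *regular path*, provided that its links are present.

Including the entering link, a step consumes $3+h_k$ if it uses a memory node and 3 otherwise. On a regular path exactly one of write k and read k uses a memory node. The path is therefore elementary, and each store consumes exactly S. The first entry node of the i-th store on ℓ has

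$$t=o_\ell+(i-1)S+1. \tag{8}$$

All values stay below H until the closing layers, where exactly one choice of nodes is feasible without waste. Thus regular paths are feasible.

**Lemma 1.** Every feasible elementary path from p to q has nonnegative cost. Its cost is zero if and only if it is regular.

*Proof.* Regular paths cost zero by (7). The bit costs of an elementary path sum to more than −M, so a path with positive waste has positive cost.

Consider a path without waste. The four arcs entering $\mu_k(u)$ reach it with the four distinct values

$$u-2+f,\qquad u+S_{k-1}+h_k+1+f\qquad(f=0,1).$$

For each value, the only leaving arc which is feasible without waste is its partner in (5) or (6). The path therefore traverses all steps in order, and leaves each with the bit and flag with which it entered.

Suppose that a store is written with the word z and read with z′ ≠ z. Let k be the smallest index at which they differ, and let u be the resource value at the exit of write k. The steps of this store with smaller indices consume exactly $S_{k-1}$. No other store uses the resource meanwhile, so read k is entered at $u+S_{k-1}+1$.

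If $z_k=1$ and $z'_k=0$, then by (5) and (6) the path visits $\mu_k(u)$ twice. Hence $z_k=0$ and $z'_k=1$, and the bit costs of the store sum to at least

$$2^{m-k}-\sum_{i=k+1}^m2^{m-i}=1.$$

A store with z′ = z contributes zero. The cost is thus nonnegative, and it is zero only for a regular path. Q.E.D.

## 4. NUMERICAL EXAMPLE

Take Θ = 2, m = 2, one resource and one store, with all flags 0. Then $h_1=5$, $S_1=11$, $h_2=16$ and S = 33. Consider two initial paths.

| Path | Offset | $(z_2,z_1)$ | Memory node | Value after write 2 | Value after write 1 | Cost |
|---|---|---|---|---|---|---|
| X | 1 | (1,0) | $\mu_2(20)$ | 20 | 23 | −23M−1 |
| X′ | 17 | (0,0) | none | 20 | 23 | −23M |

Both end in the same state, and X is cheaper. The dominance relation of [DESR 86] would discard X′.

Now read the word (0,0). Read 1 is entered at 24 and left at 31. Read 2 is entered at 32 and reaches $\mu_2(20)$ at 48, within its window [18,49]. This completion is elementary after X′ but not after X, so X cannot replace X′.

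## 5. THE LOWER BOUNDS

**The number of labels**

**Theorem 1.** Fix L ≥ 1 and Θ > 1. For arbitrarily large W there is a Θ-narrow network with O(W log W) nodes in which every sufficient set contains $\Omega(W^{L\gamma})$ paths with the same state.

*Proof.* Use one store on each resource. Place all write steps before all read steps, and include all links. Then W = (L+1)S+2 and n = O(W log W).

There are $S^L2^{Lm}$ regular paths with all flags 0. Split each as XY at the exit node of the last write step. A sufficient set contains some X′ such that X′Y is feasible, elementary and of cost at most zero. By Lemma 1, X′Y is regular.

The read steps of Y determine the words of a regular path, and its closing nodes determine the offsets. So X′ has the same words and offsets as X. Different choices of XY therefore require different paths X′.

These paths end at no more than 4W nodes, each with $W^{L-1}$ states. Some state receives at least $\frac14(S/W)^L2^{Lm}$ of them, which is $\Omega(W^{L\gamma})$ by (4). Q.E.D.

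Each choice of words and offsets may be needed for optimality. To see this, fix Y and add 1 to the cost of every arc into a read entry node or a closing node outside Y. All optimal paths then have the words and offsets of Y.

**The running time of an arbitrary algorithm**

Theorem 1 concerns dominance only. To cover all algorithms we use the randomized Strong Exponential Time Hypothesis (SETH) [IMPA 01]. It states that for every δ > 0 there is a k such that no bounded-error algorithm decides k-SAT on ν variables in time $O(2^{(1-\delta)\nu})$.

**Theorem 2.** Fix L ≥ 2, Θ > 1 and ε > 0. Under SETH, no bounded-error algorithm solves the elementary problem on Θ-narrow networks with L resources in time

$$O\big((n+W)^{L+(L-1)\gamma-\varepsilon}\big).$$

This holds even for integer costs of absolute value $W^{O(1)}$.

*Proof.* Put λ = L+(L−1)γ, so that λ > 2. Take a k-CNF formula with ν variables and $C=\nu^{O(1)}$ clauses. Choose the smallest m such that

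$$L\lfloor\log_2S\rfloor+(L-1)m\ge\nu.$$

By (4), $S=O(2^{\nu/\lambda})$.

*1) Encoding.* After adding unused variables, divide the variables into L blocks of size $\lfloor\log_2S\rfloor$ and L−1 blocks of size m. The last binary digits of the offset $o_\ell$ give values to the ℓ-th block of the first kind. The words of stores 1,…,L−1 give values to the other blocks. Every assignment can be encoded in this way.

*2) The program.* Use E = LC+L−1 stores, placing store e on the resource congruent to e modulo L. First write stores 1,…,L−1. Then perform transfers e = 1,…,LC. *Transfer e* executes, for i = 1,…,m, read i of store e and then write m+1−i of store e+L−1. Finally read the remaining L−1 stores.

This satisfies Definition 3. Store e is completely written before transfer e. The store preceding e+L−1 on the same resource, if there is one, is store e−1, which has been completely read by then.

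Within a transfer, keep a link from a read step to the following write step only if its two ends have the same bit. On a regular path, store e+L−1 then holds the reverse of the word of store e. The bit of every step is therefore the value of one variable, which is known when the network is built.

*3) Testing the clauses.* Transfers (j−1)L+1,…,jL form *round j*. This round reads L consecutive stores, so its bits display every variable held in the words. It also starts a store on every resource. By (8), the first entry nodes of these stores display all the offsets.

Call an entry node of round j *satisfying* if a variable value which it displays satisfies clause j. Keep a link into an entry node of the round only if the flag of that node is

- 1, when the node is satisfying;
- 0, when it is not satisfying and belongs to the first step of the round;
- the flag at the tail of the link, in all other cases.

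Keep links leaving the last step of a round only at exit nodes with flag 1. All links not excluded in 2) or 3) are present.

The flag at the end of round j records whether clause j is satisfied. A regular path therefore exists if and only if the formula is satisfiable. By Lemma 1, this happens if and only if there is a feasible elementary path of cost at most zero.

*4) Size.* We have $n+W\le2^{\nu/\lambda}\nu^{O(1)}$, and the costs are polynomial in W by (4). The network can be built in time $2^{2\nu/\lambda}\nu^{O(1)}$. The supposed algorithm would decide the formula in time $2^{(1-\delta)\nu}\nu^{O(1)}$, where δ = min{ε, λ−2}/λ > 0 does not depend on k. This contradicts SETH. Q.E.D.

In particular, under SETH the bound $O(Ln^2W^L)$ cannot be extended to elementary paths once (L−1)γ > 2. With five resources, the largest number in Desrochers' tests, this applies to every Θ > 4/3.

## 6. SEPARATING A PATH FROM ITS COMPLETION

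We now show that these lower bounds are close to the truth. We draw a random set of nodes which should contain the past of a path and avoid its future. The probability of including a node depends on the position of the current resource value within its window. Put

$$\beta=\Gamma/2,\qquad\varphi(x)=\Big(\frac{x}{x+1}\Big)^{\beta},\qquad\eta=\frac{1-\varphi(\Theta-1)}2>0.$$

The function φ is increasing on [0,∞). The definition of Γ says exactly that φ((Θ−1)/2) = 1/2.

**Lemma 2.** If x, y ≥ 0 and x+y = Θ−1, then φ(x)+φ(y) ≤ 1.

*Proof.* We first note that

$$\ln\pi\,\ln(1-\pi)\le(\ln2)^2\qquad(0<\pi<1). \tag{9}$$

The left side is symmetric about 1/2. Its derivative has the sign of (1−π)ln(1−π) − π ln π. This last function is concave on [0,1/2] and vanishes at both ends, so it is nonnegative there. This proves (9).

The inverse of φ is ψ(π) = F(ln ln(1/π)), where $F(s)=1/(\exp(e^s/\beta)-1)$. With $\zeta=e^s/\beta$,

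$$F'(s)=-\frac{\zeta}{4\sinh^2(\zeta/2)}.$$

This is negative and increasing in s, so F is decreasing and convex. Convexity and (9) give

$$\psi(\pi)+\psi(1-\pi)\ge2F(\ln\ln2)=2\psi(1/2)=\Theta-1.$$

The lemma is clear for x = 0. Otherwise take π = φ(x). Then y ≤ ψ(1−π), that is, φ(y) ≤ 1−φ(x). Q.E.D.

**Definition 4.** Fix a narrow resource for each node other than p. A *group of spread ρ* is a set of nodes with the same narrow resource, whose widths on that resource differ by a factor of at most ρ.

**Lemma 3.** For each group U of spread ρ and each state s there is a random set Z ⊆ U, with independently chosen elements, which has the following property. For every feasible elementary XY such that X has state s,

$$\Pr[\,X\cap U\subseteq Z\ \text{ and }\ Y\cap Z=\emptyset\,]\ge\eta^2(\Theta\rho)^{-\Gamma}.$$

*Proof.* We omit the index of the narrow resource of U. Let t be its value in s. For j ∈ U put

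$$\delta_j=\frac{w_j}{\Theta},\qquad x_j=\frac{t-a_j}{\delta_j},\qquad y_j=\frac{b_j+1-t}{\delta_j}-1.$$

Then $x_j+y_j=\Theta-1$. By (1), every arc entering j consumes at least $\delta_j$. Consequently $x_j\ge0$ for j ∈ X, and $y_j\ge0$ for j ∈ Y.

Exclude j from Z if $x_j<0$, and include it if $y_j<0$. Neither decision can violate the required event. Call the other nodes *uncertain*, and include each with probability

$$\pi_j=\tfrac12\big(1+\varphi(x_j)-\varphi(y_j)\big).$$

By Lemma 2 and the definition of η,

$$\pi_j\ge\max\{\varphi(x_j),\eta\},\qquad1-\pi_j\ge\max\{\varphi(y_j),\eta\}. \tag{10}$$

Suppose that X has uncertain nodes. List them as $j_1,\dots,j_R$, starting with the most recently visited, and put $D_k=\delta_{j_1}+\dots+\delta_{j_k}$ and $D_0=0$. After visiting $j_k$, the path X consumes at least $D_{k-1}$. Hence

$$x_{j_k}\delta_{j_k}=t-a_{j_k}\ge D_{k-1}. \tag{11}$$

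It follows that $\varphi(x_{j_k})\ge(D_{k-1}/D_k)^\beta$, and also that

$$D_R\le(x_{j_R}+1)\delta_{j_R}\le\Theta\rho D_1.$$

Use the bound η in (10) for $j_1$, and the bound φ for the other nodes. The product telescopes:

$$\prod_{k=1}^R\pi_{j_k}\ge\eta\,(D_1/D_R)^\beta\ge\eta\,(\Theta\rho)^{-\beta}.$$

The final bound also holds for an empty product.

Next list the uncertain nodes of Y in the order of their visits, and define $D_k$ in the same way. Now $b_{j_k}\ge t+D_k$, so $y_{j_k}\delta_{j_k}\ge D_{k-1}$. This is (11) with y in place of x. The same calculation gives $\prod_k(1-\pi_{j_k})\ge\eta(\Theta\rho)^{-\beta}$.

Since X and Y are disjoint, the two probabilities multiply. Q.E.D.

**Theorem 3.** Fix L ≥ 1 and Θ > 1. Every Θ-narrow network has a sufficient set with $O(W^{L\Gamma})$ paths per state.

*Proof.* For each state s, consider the sets of feasible elementary paths with state s which meet the requirement of Definition 2 for all X with state s. Let $\mathcal K_s$ be such a set which is minimal under inclusion. The union of the sets $\mathcal K_s$ is sufficient.

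By minimality, each $X\in\mathcal K_s$ has a completion $Y_X$ for which X is the unique cheapest member of $\mathcal K_s$ giving a feasible elementary path.

Divide the nodes other than p into L groups according to their narrow resource. These groups have spread W. Apply Lemma 3 to them independently, and let Z be the union of the sets obtained. Let $\mathcal E_X$ be the event that Z contains X∖{p} and avoids $Y_X$. Its probability is at least $\eta^{2L}(\Theta W)^{-L\Gamma}$.

Take distinct $X,X'\in\mathcal K_s$ with c(X′) ≤ c(X). The path $X'Y_X$ is feasible, because X′ has state s. By the choice of $Y_X$ it is not elementary. Thus X′ meets $Y_X$ in a node other than p, and $\mathcal E_X$ and $\mathcal E_{X'}$ are disjoint. It follows that $|\mathcal K_s|\le\eta^{-2L}(\Theta W)^{L\Gamma}$. Q.E.D.

## 7. THE ALGORITHM

Comparing all pairs of labels at a state would double the exponent of Theorem 3. We avoid this by dividing the nodes into more groups and treating one group at a time.

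Fix ε > 0, and put B = ⌈Γ/ε⌉, $\rho=W^{1/B}$ and J = LB. Partition the nodes other than p into groups $U_1,\dots,U_J$ of spread ρ, according to their narrow resource and their width on it. Put

$$\kappa=\big\lceil2\eta^{-2}(\Theta\rho)^\Gamma\ln(3nJ)\big\rceil.$$

Each state s has a table with cells $(k_1,\dots,k_J)\in\{1,\dots,\kappa\}^J$. A cell is empty or holds one feasible elementary path with state s.

**Step 1. Initialization**

For each state s at a node other than p and each group $U_g$, draw sets $Z^s_{g,1},\dots,Z^s_{g,\kappa}$ as in Lemma 3. All draws are independent. The tables of these states start empty. At the initial state all the sets are empty, and every cell holds the path (p).

**Step 2. Order of treatment**

Treat the other states in lexicographic order of their resource vectors. By (1), every arc strictly increases this vector. For a state s at node j, execute Step 3 for every state s′ which leads to s by one arc.

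**Step 3. Pulling from s′ to s**

A) Copy the table of s′. Delete the paths which contain j, and append j to the others.

B) For g = 1,…,J, execute *pass g*, which replaces the working table by a new one. To fill the new cell $(k_1,\dots,k_J)$, examine the κ old cells which agree with it outside coordinate g. Among their paths P such that $P\cap U_g\subseteq Z^s_{g,k_g}$, retain a cheapest one, if there is any.

C) Merge the working table into the table of s, keeping the cheaper path in each cell.

**Step 4. Solution**

Return a cheapest path in the tables at q. If there is none, report infeasibility.

## 8. VALIDITY AND COMPLEXITY

We count an addition or comparison of costs as one operation. The probabilities $\pi_j$ may be rounded to within η/(2n). By (10), this loses at most a factor of 2 in Lemma 3, and the definition of κ allows for it.

**Theorem 4.** Fix L ≥ 1, Θ > 1 and ε > 0. On a Θ-narrow network with real costs, the algorithm takes time $\tilde O(n^3W^{L+L\Gamma+\varepsilon})$. Any path returned is feasible and elementary. If such a path exists, an optimal one is returned with probability at least 2/3.

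*Proof.* *1) Time.* Step 3 is executed at most $n^2W^L$ times. Each of its J passes makes $\kappa^{J+1}$ tests, at a cost of O(n) each. Since

$$\kappa^{J+1}=\tilde O\big(W^{\Gamma(LB+1)/B}\big)=\tilde O\big(W^{L\Gamma+\varepsilon}\big),$$

the stated bound follows. It also covers the other steps.

*2) An invariant.* Step 3A creates only feasible elementary paths. Associate with a cell of the table of s the sets $Z^s_{g,k_g}$, g = 1,…,J. In the working table after pass g, use the sets of s in the first g coordinates and the sets of s′ in the others.

By induction, the nodes of a stored path in each group lie in the corresponding set of its cell. The only possible exception is the new node j, before the pass for its group. Indeed, a pass enforces this property in its own coordinate and leaves the other coordinates unchanged.

*3) Optimality.* Fix an optimal path. Let $s_i$ be its state after i arcs, $X_i$ the corresponding initial path and $Y_i$ the completion. Call a cell *good for i* if it holds a path of cost at most $c(X_i)$ and all its sets avoid $Y_i$. The initial cells are good for 0.

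Suppose that the table of $s_{i-1}$ has a cell which is good for i−1. Consider the pulling from $s_{i-1}$ to $s_i$, with new node j. Since $j\in Y_{i-1}$, the invariant shows that the path in this cell avoids j. After Step 3A the cell is good for i.

Suppose that a cell is good for i before pass g. Take the first such cell, and let P be its path. The invariant and $j\notin Y_i$ show that P avoids $Y_i$. As P has state $s_i$, the path $PY_i$ is feasible and elementary.

The path P depends only on the sets of earlier states and on the sets of $s_i$ for groups before g. It is therefore independent of $Z^{s_i}_{g,1},\dots,Z^{s_i}_{g,\kappa}$. By Lemma 3, one of these sets contains $P\cap U_g$ and avoids $Y_i$, except with probability at most

$$\big(1-\tfrac12\eta^2(\Theta\rho)^{-\Gamma}\big)^\kappa\le\frac1{3nJ}.$$

Replace coordinate g of the cell by the index of this set. The resulting cell receives a path of cost at most c(P), and all its sets avoid $Y_i$. It is good for i after pass g.

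Merging can only lower the cost in a cell, so it preserves good cells. There are fewer than nJ passes along the optimal path. With probability at least 2/3 all of them succeed, and a table at q then contains an optimal path. Q.E.D.

We can now compare the bounds in terms of $W^L$, the bound on the number of states at a node. Let e(Θ) be the infimum of the numbers e ≥ 0 with the following property: for some constant c and every fixed L, a bounded-error algorithm solves the problem on Θ-narrow networks in time $O(n^c(W^L)^e)$.

**Corollary.** Under SETH, for every rational Θ > 1,

$$1+\gamma\le e(\Theta)\le1+\Gamma<1+\gamma+0.35.$$

*Proof.* Theorem 4 and (2) give the upper bounds. Theorem 2 gives c+Le ≥ L+(L−1)γ for every L ≥ 2. Divide by L and let L tend to infinity. Q.E.D.

## 9. CONCLUSION

The ratio which Desrochers used to count pullings also governs the cost of elementarity. For Θ ≤ 1, his algorithm is linear in the number of states. For Θ > 1, dominance must sometimes retain a power of W labels at a single state, even with one resource. Under SETH, the best exponent of $W^L$ that holds for all L is Θ ln 2 + O(1), and we have located it within 0.35 for every Θ > 1.

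The bounds do not coincide. The exact exponent for labels, between Lγ and LΓ, remains open. For fixed L, Theorem 2 also loses one factor $W^\gamma$, because one resource must be free to receive a word. That theorem uses different narrow resources at different nodes, and does not apply when a single resource is narrow everywhere. Finally, we do not know whether a deterministic algorithm can attain the exponent of Theorem 4.

## REFERENCES

[ABBO 22] ABBOUD, A., BRINGMANN, K., HERMELIN, D. and SHABTAY, D., SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Transactions on Algorithms 18, 1 (2022).

[ARKI 03] ARKIN, E.M., BENDER, M.A., MITCHELL, J.S.B. and SKIENA, S.S., The lazy bureaucrat scheduling problem. Information and Computation 184 (2003) 129-146.

[BEVE 17] VAN BEVERN, R., NIEDERMEIER, R. and SUCHÝ, O., A parameterized complexity view on non-preemptively scheduling interval-constrained jobs: few machines, small looseness, and small slack. Journal of Scheduling 20 (2017) 255-265.

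[DESR 86] DESROCHERS, M., An algorithm for the shortest path problem with resource constraints. Publication #421A, Centre de recherche sur les transports, Université de Montréal (1986).

[DROR 94] DROR, M., Note on the complexity of the shortest path models for column generation in VRPTW. Operations Research 42 (1994) 977-978.

[FEIL 04] FEILLET, D., DEJAX, P., GENDREAU, M. and GUEGUEN, C., An exact algorithm for the elementary shortest path problem with resource constraints: application to some vehicle routing problems. Networks 44 (2004) 216-229.

[FOMI 16] FOMIN, F.V., LOKSHTANOV, D., PANOLAN, F. and SAURABH, S., Efficient computation of representative families with applications in parameterized and exact algorithms. JACM 63, 4 (2016), article 29.

[IMPA 01] IMPAGLIAZZO, R. and PATURI, R., On the complexity of k-SAT. Journal of Computer and System Sciences 62 (2001) 367-375.

[IRNI 06] IRNICH, S. and VILLENEUVE, D., The shortest-path problem with resource constraints and k-cycle elimination for k ≥ 3. INFORMS Journal on Computing 18 (2006) 391-406.

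[KIRA 12] KIRÁLY, Z., NAGY, Z.L., PÁLVÖLGYI, D. and VISONTAI, M., On families of weakly cross-intersecting set-pairs. Fundamenta Informaticae 117 (2012) 189-198.

[NEDE 25] NEDERLOF, J., Weighted k-path and other problems in almost $O^*(2^k)$ deterministic time via dynamic representative sets. arXiv:2512.08583 (2025).

[TUZA 87] TUZA, Z., Inequalities for two set systems with prescribed intersections. Graphs and Combinatorics 3 (1987) 75-80.
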